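# CASCADA: Minimax Safe Leveling of Many Variables with Interacting Drugs

Claude

*Autonomous unpublished manuscript*

## Abstract

A patient often receives several drugs at once, and each drug moves more than one physiological variable. The treatment should hold every variable inside its safe range and near its target while it learns. Existing regret bounds for this task, called *leveling*, concern a single variable. We study $m$ drugs and $m$ variables with an arbitrary monotone Lipschitz response, finite-variance noise of level $\sigma$, and adversarial $p$-dimensional contexts. We propose CASCADA, a deterministic algorithm whose doses are all safe with high probability. For sufficiently long horizons $N$, its regret is $\tilde O\big((\sigma m)^{2/(p+2)}N^{(p+1)/(p+2)}\big)$. Thus the number of drugs does not enter the exponent of $N$, and a single context costs $\tilde O(\sigma m\sqrt N)$. We prove a lower bound that matches in $N$, $m$ and $\sigma$ up to logarithmic factors, even for algorithms that ignore safety. It follows that treating the patient while learning is harder, by a factor of $\sqrt m$, than identifying a good dose at the end.

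## 1 Introduction

In intensive care, blood glucose, electrolytes and blood pressure are corrected at the same time. The corrections interact. Insulin, for instance, lowers potassium as well as glucose. Responses also saturate, so a large change in dose may have almost no effect. Demirel, Celik and Tekin [1] formulated *safe leveling* for one drug and one variable: minimize the cumulative distance from a target without leaving a two-sided safe range. We ask what this task costs for many interacting drugs when no parametric model of the response is available.

**Related work and background.** The ESCADA algorithm [1] has regret $\tilde O(\gamma_N\sqrt N)$ for kernel models, where $\gamma_N$ is the information gain. Under safety constraints, its analysis requires a single context and a safe path to the optimal dose. Linear responses are treated in [2], and in [3] without safety. Monotonicity in one safety variable is exploited in [4]. All of these works observe a scalar response. Generic nonparametric methods pay for the dose dimension in the exponent: the rate of Lipschitz contextual bandits is $N^{(p+m+1)/(p+m+2)}$ [5].

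For a fixed context, leveling is stochastic root finding [6] in which every query is charged. Lai and Robbins [7] showed that, for one variable with a positive slope, efficient treatment and efficient estimation are compatible. For monotone maps in many dimensions, recursive regularization [8, 9] and dual anchoring [10] give nearly optimal guarantees for the *final* point. Committing to that point gives a regret bound of order $N^{2/3}$, with no safety guarantee.

Our upper bound borrows the restarting idea of [8, 9], norm penalties as in Ekeland's principle [11], and cutting-plane certificates [12]. The observation that noisy cuts need only directional accuracy is due to Marsden et al. [13]. Our lower bound uses the max-norm hard instance of [14], noise that rarely reveals the signal [15], and nested searches in the spirit of [16]. Appendix A compares the guarantees.

We determine the minimax regret of safe leveling with many drugs, up to logarithmic factors. We state the problem in §2. In §3 we introduce a recursion that moves every expensive measurement to a dose where the patient is already near the target. In §4 we give its safety and regret guarantees and a matching lower bound. To our knowledge, no $\mathrm{poly}(m,\log N)\sqrt N$ bound was previously available, even for one context without safety constraints.

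## 2 Problem statement

Let $\mathcal Z=[0,1]^p$ be the context space, where $p=0$ means a single context. Let $f:\mathcal Z\times\mathbb R^m\to\mathbb R^m$ be the unknown response. In round $n\le N$, a context $z_n$ arrives, possibly depending on the whole past. The learner chooses a dose vector $d_n$ and observes $y_n=f(z_n,d_n)+\nu_n$. Given a target $T\in\mathbb R^m$, the objective is

$$
\begin{aligned}
\text{minimize}\quad& R_N=\sum_{n=1}^N\|f(z_n,d_n)-T\|_1\\
\text{subject to}\quad& T_{\min}\le f(z_n,d_n)\le T_{\max}\quad\text{coordinatewise, for all } n\le N .
\end{aligned}
$$

Thus $R_N$ is the regret of [1], summed over the variables.

**Regularity assumptions.** Fix known $\alpha\in(0,1]$ and $\sigma>0$.

- **(A1)** Each $f(z,\cdot)$ is 1-Lipschitz in the Euclidean norm and *monotone*: $\langle f(z,d)-f(z,d'),d-d'\rangle\ge0$.
- **(A2)** $\|f(z,d)-f(z',d)\|_1\le\|z-z'\|_\infty$.
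- **(A3)** A seed dose $d_0(z)$ is known, and $f(z,d^*_z)=T$ for some $d^*_z$ with $\|d_z^*-d_0(z)\|_2\le1$. Each coordinate of $T$ and of $f(z,d_0(z))$ lies at least $\alpha$ inside its safe range.
- **(A4)** Given the past, $z_n$ and $d_n$, the noise has mean zero and $\mathbb E\langle\nu_n,v\rangle^2\le\sigma^2\|v\|_\infty^2$ for all $v$.

The constants 1 are normalizations, and each variable is oriented so that its own drug raises it. Monotonicity holds, for example, when the symmetric part of the Jacobian is diagonally dominant. It allows plateaus. Some such condition is needed, since finding a zero of a general Lipschitz map takes exponentially many evaluations in $m$ [17]. Assumption (A4) holds when the measurement errors are uncorrelated with total variance at most $\sigma^2$. It permits heavy tails and dependence on the dose.

**Comparison with dose identification.** A cutting-plane method needs only $\tilde O(m)$ distinct doses to reach accuracy $\epsilon$. However, it repeats each one about $\sigma^2/\epsilon^2$ times, and these doses can be far from the target or unsafe. The difficulty is to obtain the same cuts from doses that are nearly on target.

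## 3 CASCADA algorithm

CASCADA stands for Coarse-Anchored Safe Cutting-plane Algorithm for Dose Allocation. Throughout, $C$ and $c$ denote positive constants depending at most on $p$. For a failure probability $\delta\in(0,1)$, set

$$
P=2+m+\tfrac1\alpha+\sigma+\tfrac1\sigma,\qquad \ell=\log\tfrac{NP}{\delta},\qquad \epsilon_0=\Big(\frac{\sigma^2m^2}{N}\Big)^{1/(p+2)} .
$$

If $\epsilon_0>\alpha/64$, the algorithm always gives the seed. Otherwise, fix sufficiently large constants $C_0,C_1,C_2$, in this order, and set

$$
J=\lceil C_2\ell\rceil,\quad Q=mJ,\quad \Lambda=2\cdot5^7JQ,\quad s(\epsilon)=\frac{\epsilon}{C_1J\sqrt\ell},\quad \rho_0=\frac{10^4}{\alpha}.
$$

Let $k$ be the largest integer with $\Lambda^k\epsilon_0\le\alpha/64$. Put $\Theta=1+2^{-k}(P\Lambda)^{C_0}$ and $\omega=s(\epsilon_0)/\Theta$.

Partition $\mathcal Z$ into $\lceil1/\omega\rceil^p$ cubic cells. Each cell runs its own copy of the procedure below, pausing while the context lies elsewhere. If $z$ is the first context seen in a cell, write $F=f(z,\cdot)-T$ and $d_0=d_0(z)$. In that cell, the true deviation from the target is always within $\omega$ of $F$ in $\ell_1$.

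**Measurements.** MEASURE$(x,s)$ gives the dose $x$ in $\lceil C\ell\rceil$ groups of $\lceil\sigma^2/s^2\rceil$ rounds and averages $y_n-T$ in each group. It returns the group mean that has the smallest Euclidean ball around it containing a majority of the group means. This selection rule is from [14].

**Safety awareness.** TITRATE$(F,\psi,\lambda,b,a,\tau)$ is a slow regularized iteration for a known convex function $\psi$. Let $\varphi=\psi+\frac\lambda2\|\cdot-b\|_2^2$ and $x_0=a$. For $t=0,\dots,\lceil4\lambda^{-2}\log(1/(\lambda^2\tau))\rceil$, it computes

$$
\hat F_t=\text{MEASURE}\Big(x_t,\frac{\lambda^2\tau}{768}\Big),\qquad
x_{t+1}=\arg\min_v\Big\{\langle\hat F_t,v\rangle+\varphi(v)+\frac{\|v-x_t\|_2^2}{2\lambda}\Big\},
$$

and it returns the last iterate.

Each cell begins with a *walk* from the seed's response to the target. Let $\hat e=\text{MEASURE}(d_0,\alpha/3072)$, $I=\lceil16/\alpha\rceil$, $F_i=F-(1-i/I)\hat e$ and $a_0=d_0$. For $i=1,\dots,I$, let

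$$
a_i=\text{TITRATE}\big(F_i,\,0,\,(\alpha/512)^2,\,d_0,\,a_{i-1},\,\alpha/64\big).
$$

Write $a=a_I$ for the resulting dose.

**Acquisition strategy.** The cell next calls LEVEL$(0,\rho_0,\epsilon_0)$ and gives the returned dose in all its remaining rounds.

> **Algorithm 1: LEVEL$(\psi,\rho,\epsilon)$**
>
> 1. If $\Lambda\epsilon>\alpha/64$, return TITRATE$\big(F,\psi,\frac{\epsilon}{4m\rho},a,a,\frac{\epsilon}{4\sqrt m}\big)$.
> 2. Set $\psi_0=\psi$, $b_0=a$ and $\gamma=\epsilon/J$.
> 3. For each *stage* $j=0,\dots,J-1$, put $w=2^{-j}\rho$, $B=\{v:\|v-b_j\|_\infty\le2w\}$ and $\beta=\gamma w/12$.
>    - For $t=1,\dots,Q$:
>      - Let $c_t$ be the centroid of the density on $B$ proportional to $\exp\big(-\sum_{t'<t}(1+\hat g_{t'}/\beta)_+\big)$.
>      - Let $x_t=\text{LEVEL}\big(\psi_j+2\Lambda\epsilon\|\cdot-c_t\|_\infty,\ 5\rho,\ \Lambda\epsilon\big)$.
>      - Let $\hat F_t=\text{MEASURE}(x_t,s(\epsilon))$ and $\hat g_t(v)=\langle\hat F_t,v-c_t\rangle+\psi_j(v)-\psi_j(c_t)$.
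>    - Choose $\pi\in[0,1]^Q$ maximizing $\min_{v\in B}\sum_t\pi_t(1+\hat g_t(v)/\beta)$.
>    - Set $b_{j+1}=\sum_t\pi_tc_t/\sum_t\pi_t$ (or $b_j$ if $\pi=0$) and $\psi_{j+1}=\psi_j+\gamma\|\cdot-b_{j+1}\|_\infty$.
> 4. Return $b_J$.

To obtain a cut through $c_t$, the algorithm solves a coarser leveling problem anchored at $c_t$ and measures at its solution $x_t$. The deviation there is only $O(\Lambda\epsilon)$, yet monotonicity makes the cut valid. Each call makes $JQ$ recursive calls whose tolerance is $\Lambda\gg JQ$ times larger, so the costs form a convergent series.

## 4 Theoretical analyses

All proofs are in Appendix B. We use two known results.

**Lemma 1** (Lemma 5.12 in [18]). *A log-concave density gives mass at least $1/e$ to every halfspace containing its centroid.*

**Lemma 2** (from [19]). *Let $X_1,\dots,X_Q$ be adapted symmetric $m\times m$ matrices with $0\preceq X_t\preceq \mathrm{Id}$. With probability at least $1-me^{-u}$, we have $\sum_tX_t\preceq2\sum_t\mathbb E_{t-1}X_t+u\,\mathrm{Id}$.*

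Indeed, $\operatorname{tr}\exp\sum_t(X_t-\log\mathbb E_{t-1}e^{X_t})$ is a supermartingale [19], and $\log\mathbb E e^X\preceq2\mathbb EX$.

Our first result needs no safe-path assumption.

**Theorem 1.** *Under (A1)–(A4), with probability at least $1-\delta$, every dose given by CASCADA satisfies all $m$ two-sided safety constraints.*

The regret bound makes no assumption on how contexts arrive.

**Theorem 2.** *On the same event,*

$$
R_N\le\ell^{C}\Big(1+P^{C}N^{-c/\log(m\ell)}\Big)\,(\sigma m)^{\frac2{p+2}}N^{\frac{p+1}{p+2}} .
$$

The bracket is at most polynomial in $P$ at every horizon. For $\delta=1/N$, it is at most 2 once $\log N\ge C\log^2P$. The next theorem shows that the remaining rate is optimal.

**Theorem 3.** *Let $m\ge C$ and $N\ge P^{C(\log\log m)^3}$. For every algorithm, possibly randomized and unsafe, there is an instance satisfying (A1)–(A4), with a fixed context sequence, on which*

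$$
\mathbb P\Big\{R_N\ge c\,(\log\log m)^{-5/2}\,(\sigma m)^{\frac2{p+2}}N^{\frac{p+1}{p+2}}\Big\}\ge\frac15 .
$$

For $m\ge C$ and $\log N\ge C\log^2P$, the two bounds match up to logarithmic factors. In this regime, safety changes the minimax regret by at most such factors.

For one context, an unsafe variant of Algorithm 1 identifies a dose with deviation $\tilde O(\sigma\sqrt{m/N})$, as shown at the end of §B.2. By Theorem 3, the doses actually given must have average deviation $\tilde\Omega(\sigma m/\sqrt N)$ in the worst case. The compatibility of treatment and estimation found in [7] therefore fails by a factor of $\sqrt m$ when drugs interact.

## 5 Concluding remarks

Monotonicity removes the curse of dimensionality from the dose space of safe leveling. The minimax regret for one context is $\tilde\Theta(\sigma m\sqrt N)$, and only the context dimension changes the exponent of $N$.

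The results have limits. Our model does not contain the non-monotone kernel models of [1], and it has no hard limits on doses. The bounds are sharp only beyond a quasi-polynomial horizon. The lower bound uses heavy-tailed, dose-dependent noise, so the optimal power of $m$ under i.i.d. Gaussian noise remains open. CASCADA uses exact centroids and large constants, and we make no claim about its running time or clinical performance.

## A Related work

| Method | Response | Regret, ignoring logarithms | Safety |
|---|---|---|---|
| ESCADA [1] | scalar, kernel | $\gamma_N\sqrt N$ | yes, with a regret bound for one context |
| SALE-LTS [2] | scalar, linear in $D$ features | $D^{3/2}\sqrt N$ | yes |
| Lipschitz bandits [5] | scalar reward | $N^{(p+m+1)/(p+m+2)}$ | no |
| [9], then commit | vector, monotone, $p=0$ | $\mathrm{poly}(m)N^{2/3}$ | no |
| CASCADA | vector, monotone | $(\sigma m)^{2/(p+2)}N^{(p+1)/(p+2)}$, tight | yes |

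## B Proofs

### B.1 Auxiliary results

Assume $\epsilon_0\le\alpha/64$. A call of LEVEL at depth $i$ has $\epsilon=\Lambda^i\epsilon_0\le\alpha/64$ and $\rho=5^i\rho_0\le\rho_0/\epsilon_0$. The recursion ends at depth $k$, where $\epsilon>\alpha/(64\Lambda)$. Hence every call of TITRATE, including those in the walk, has

$$
1/\lambda\le5^k(P\Lambda)^C,\qquad1/\tau\le(P\Lambda)^C. \tag{1}
$$

Since $50^k\le\Lambda^k\le1/\epsilon_0$, its measurement parameter is at least $2^k\epsilon_0(P\Lambda)^{-C}$. For large $C_0$, every call of MEASURE therefore has $s\ge\omega$.

We also have $\log\Lambda\le C\ell+2\log C_2$ and $\log(m\rho/\omega)\le C(\ell+\log\Lambda)$, with $C$ independent of $C_2$. For large $C_2$, this gives

$$
m2^{-J}\rho\le\omega,\qquad1+2m\log\Lambda\le Q/8. \tag{2}
$$

**Lemma 3.** *With probability at least $1-\delta$, the following event $\mathcal E$ holds.*

*(i) Every completed call MEASURE$(x,s)$ has error $\xi=\hat F-F(x)$ with $\|\xi\|_2\le12s$.*

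*(ii) In every completed stage, the errors $\xi_t=\hat F_t-F(x_t)$ satisfy $\sum_t|\langle\xi_t,v-c_t\rangle|\le Cs(\epsilon)wQ\sqrt\ell$ for all $v\in B$.*

*Proof.* For the analysis, continue unfinished cells after round $N$ with their first context and no noise. Since $\omega\le s$, each group mean $Y$ satisfies

$$
\mathbb E\langle Y-F(x),v\rangle^2\le4s^2\|v\|_\infty^2,
$$

conditionally on the history before its group. Averaging over sign vectors $v$ gives $\mathbb E\|Y-F(x)\|_2^2\le4s^2$. So $Y$ is within $4s$ of $F(x)$ with conditional probability at least $3/4$.

By Azuma's inequality, a majority of the groups have this property, except with probability $\delta/(3N)$. The selected ball then has radius at most $8s$ and contains one of them. This gives (i).

For (ii), replace $\xi_t$ by zero whenever $\|\xi_t\|_2>12s$. The output is one of $O(\ell)$ group means, so $\mathbb E_{t-1}\langle\xi_t,v\rangle^2\le C\ell s^2\|v\|_\infty^2$ for all $v$. Here we condition on the history before the $t$-th measurement of the stage, which determines $c_t$.

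Apply Lemma 2 to the matrices $\xi_t\xi_t^\top/(12s)^2$. Apply it again to the scalars $\langle\xi_t,b_j-c_t\rangle^2$, divided by their upper bound $(24sw)^2m$. Except with probability $2\delta/(3N)$, for all $v\in B$,

$$
\sum_t\langle\xi_t,v-b_j\rangle^2+\sum_t\langle\xi_t,b_j-c_t\rangle^2\le C\ell s^2w^2(Q+m).
$$

Cauchy–Schwarz and $m\le Q$ give (ii). Finally, label each measurement by its first round and each stage by the first round of its first own measurement, and take a union bound. ∎

We work on $\mathcal E$ until the end of §B.2. Claims about outputs concern completed calls.

**Lemma 4.** *Consider TITRATE$(F,\psi,\lambda,b,a,\tau)$ with $F$ monotone and 1-Lipschitz, $\lambda\le1$ and $\tau\le\alpha$. Let $u$ solve $0\in F(u)+\partial\varphi(u)$. Suppose that the subgradients of $\psi$ have Euclidean norm at most $\alpha/16$, and*

$$
\|F(a)\|_2\le\alpha/4,\qquad\lambda\|a-b\|_2\le\alpha/32,\qquad\lambda\|u-b\|_2\le\alpha/32 .
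$$

*Then every dose given has $\|F(x_t)\|_2\le3\alpha/4$. The output $x$ satisfies $\|F(x)+\zeta\|_2\le\tau$ for some $\zeta\in\partial\varphi(x)$, and $\lambda\|x-u\|_2\le\tau$. The call takes at most $C\ell P^2\lambda^{-7}\tau^{-3}$ rounds.*

*Proof.* All norms here are Euclidean. The noiseless update is $x\mapsto\operatorname{prox}_{\lambda\varphi}(x-\lambda F(x))$. It is a contraction with fixed point $u$ and factor $q=\sqrt{1+\lambda^2}/(1+\lambda^2)\le1-\lambda^2/4$. Let $x_t^\circ$ be its iterates from $a$. Measurement errors are at most $\lambda^2\tau/64$, so

$$
\|x_t-x_t^\circ\|\le\lambda\tau/16,\qquad\|x_t^\circ-u\|\le q^t\alpha/(16\lambda).
$$

In particular, the subgradients of $\varphi$ at $x_t^\circ$ have norm at most $5\alpha/32$.

For some $\zeta_{t+1}\in\partial\varphi(x^\circ_{t+1})$, we have $F(x_t^\circ)+\zeta_{t+1}=(x_t^\circ-x_{t+1}^\circ)/\lambda$. By contraction, the norm of this vector does not increase with $t$. Hence $\|F(x_t^\circ)\|\le\alpha/4+10\alpha/32$, and $\|F(x_t)\|\le3\alpha/4$.

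At the last step, $q^t\le\lambda^2\tau$, so $\|x_{t+1}-x_t\|\le\lambda\tau/4$. The vector $\zeta=(x_t-x_{t+1})/\lambda-\hat F_t$ belongs to $\partial\varphi(x_{t+1})$, and

$$
\|F(x_{t+1})+\zeta\|\le(1+1/\lambda)\lambda\tau/4+\lambda^2\tau/64\le\tau .
$$

Strong monotonicity of $F+\partial\varphi$ gives $\lambda\|x-u\|\le\tau$. The number of rounds follows from the definitions. ∎

**Lemma 5.** *The walk is safe. It ends with $\|F(a)\|_2\le\alpha/4$, and $F$ has a zero within Euclidean distance $\rho_0$ of $a$.*

*Proof.* All norms are Euclidean. Let $e=F(d_0)$, so $\|\hat e-e\|\le\alpha/256$ and $\|\hat e\|\le2$. Fix $\theta\in[0,1]$ and $\lambda=(\alpha/512)^2$. Let $u=d_0+v$ solve $F(u)=\theta\hat e-\lambda v$.

Add the monotonicity inequalities for the pairs $(u,d_0)$ and $(u,d_z^*)$, with weights $\theta$ and $1-\theta$. This gives

$$
\langle F(u)-\theta e,v\rangle\ge(1-\theta)\langle F(u),d_z^*-d_0\rangle\ge-2-\lambda\|v\|.
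$$

Thus $A=\lambda\|v\|$ satisfies $A^2\le(\alpha/256+\lambda)A+2\lambda$, and so $A\le\alpha/64$.

We claim that $\lambda\|a_i-d_0\|\le\alpha/32$ and $\|F_i(a_i)\|\le\alpha/8$ for all $i$. This holds for $i=0$. If it holds for $i-1$, then $\|F_i(a_{i-1})\|\le\alpha/4$ and Lemma 4 applies. It yields $\lambda\|a_i-d_0\|\le A+\alpha/64$ and $\|F_i(a_i)\|\le3\alpha/64$, proving the claim.

Every true response during the walk is within $3\alpha/4+\alpha/256+\omega\le\alpha$ of the segment from $f(z,d_0)$ to $T$. It is safe by (A3). Finally, $\|a-d_z^*\|\le1+\alpha/(32\lambda)\le\rho_0$. ∎

From now on, distances and Lipschitz constants refer to $\|\cdot\|_\infty$. For a convex Lipschitz function $\psi$, put

$$
h_x^\psi(v)=\langle F(x),v-x\rangle+\psi(v)-\psi(x).
$$

**Definition 1.** A point $x$ is an *$\epsilon$-root of $\psi$* if $h^\psi_x(v)\ge-\epsilon\|v-x\|_\infty$ for all $v$. A *root* is a $0$-root.

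An $\epsilon$-root satisfies $\|F(x)\|_1\le\epsilon+\operatorname{Lip}\psi$. A sufficient condition for being one is $\|F(x)+\zeta\|_1\le\epsilon$ for some $\zeta\in\partial\psi(x)$. Monotonicity reads

$$
h_x^\psi(v)+h_v^\psi(x)\le0. \tag{3}
$$

**Lemma 6.** *If $u$ is a root of $\psi$ and $\gamma>0$, then $\psi'=\psi+\gamma\|\cdot-b\|_\infty$ has a root $u'$ with $\|u'-b\|_\infty\le\|u-b\|_\infty$.*

*Proof.* Let $\mathcal K$ be the cube around $b$ of radius $\|u-b\|_\infty+1$. By Brouwer's theorem, the continuous map

$$
x\mapsto\arg\min_{v\in\mathcal K}\{\langle F(x),v\rangle+\psi'(v)+\tfrac12\|v-x\|_2^2\}
$$

has a fixed point $u'$. Its optimality condition gives $h_{u'}^{\psi'}\ge0$ on $\mathcal K$. By (3), $h_{u'}^\psi(u)\le0$, so evaluating at $u$ gives $\|u'-b\|_\infty\le\|u-b\|_\infty$. Thus $u'$ is an interior minimizer of the convex function $h_{u'}^{\psi'}$, and hence a global one. ∎

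**Lemma 7.** *Consider a call LEVEL$(\psi,\rho,\epsilon)$ in which $\operatorname{Lip}\psi\le4\epsilon$ and $\psi$ has a root within $\rho$ of $a$. All its doses are safe. Its output $x$ satisfies $\|F(x)-F(u)\|_1\le\omega$ for some $\epsilon$-root $u$ of $\psi$. Each of its own measurements in step 3 has regret at most $6\Lambda\epsilon$ per round.*

*Proof.* We use induction, starting from depth $k$.

*Base case.* Here $\lambda=\epsilon/(4m\rho)$ and $\tau=\epsilon/(4\sqrt m)$. Let $u$ be the given root and $u_\lambda$ the regularized solution in Lemma 4. Monotonicity of $F+\partial\psi$ gives $\langle a-u_\lambda,u_\lambda-u\rangle\ge0$. Hence $\lambda\|u_\lambda-a\|_2\le\lambda\|u-a\|_2\le\tau$, and Lemma 4 applies.

All true deviations are at most $3\alpha/4+\omega\le\alpha$, so the doses are safe. The output has $\lambda\|x-a\|_2\le2\tau$. Therefore $\|F(x)+\zeta\|_1\le3\sqrt m\,\tau\le\epsilon$ for some $\zeta\in\partial\psi(x)$, and $x$ is itself an $\epsilon$-root.

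*Inductive step.* We show that each $\psi_j$ has a root within $2^{-j}\rho$ of $b_j$. This holds for $j=0$. Fix a stage, let $u$ be such a root, and write $h=h^{\psi_j}$. All of $\psi_0,\dots,\psi_J$ are $5\epsilon$-Lipschitz.

*Step 1: the recursive calls are valid.* The function passed to the $t$-th call is $4\Lambda\epsilon$-Lipschitz. By Lemma 6, it has a root within $3w$ of $c_t$, and hence within $5w$ of $b_j$. Since $\|b_j-a\|_\infty\le4(\rho-w)$, this root is within $5\rho$ of $a$.

By induction, $\|F(x_t)-F(u_t)\|_1\le\omega$ for some $\Lambda\epsilon$-root $u_t$ of that function. As $\|F(u_t)\|_1\le5\Lambda\epsilon$, measuring at $x_t$ costs at most $5\Lambda\epsilon+2\omega\le6\Lambda\epsilon<\alpha$ per round. In particular, it is safe.

*Step 2: the relocated cuts are valid.* Testing the definition of $u_t$ at $v=c_t$ gives

$$
h_{u_t}(c_t)\ge\Lambda\epsilon\|u_t-c_t\|_\infty .
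$$

Define the exact cut

$$
g_t(v)=h_{u_t}(v)-h_{u_t}(c_t)=\langle F(u_t),v-c_t\rangle+\psi_j(v)-\psi_j(c_t).
$$

If $\|F(v)\|_1\le5\epsilon$, then $h_v$ is $10\epsilon$-Lipschitz. Using (3) and $\Lambda\ge10$, we obtain for every such $v$

$$
h_v(c_t)\le h_v(u_t)+10\epsilon\|u_t-c_t\|_\infty\le-h_{u_t}(v)+h_{u_t}(c_t)=-g_t(v). \tag{4}
$$

This is the inequality that a measurement at $c_t$ itself would have provided. In particular, $g_t(u)\le0$. By Lemma 3(ii), for large $C_1$,

$$
\sum_t|\hat g_t(v)-g_t(v)|\le Cs(\epsilon)wQ\sqrt\ell+4w\omega Q\le\beta Q/16\qquad(v\in B). \tag{5}
$$

*Step 3: the cuts give a certificate.* Let $V=\sum_{t\le Q}(1+\hat g_t/\beta)_+$. Each $\hat g_t$ is convex and vanishes at $c_t$, so it is nonnegative on a halfspace containing $c_t$. By Lemma 1, each cut multiplies the normalizing integral by at most $1-(1-1/e)/e\le e^{-1/4}$. Hence

$$
\int_Be^{-V}\le e^{-Q/4}\operatorname{vol}B .
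$$

On $B$ we have $|g_t|\le24\Lambda\epsilon w=288\Lambda J\beta$, so (5) gives $0\le V\le\Lambda^2$. Shrink $B$ toward a minimizer of $V$ by the factor $\Lambda^{-2}$. By convexity, $V\le\min_BV+1$ on the shrunken cube. Comparing integrals and using (2),

$$
\min_BV\ge Q/4-1-2m\log\Lambda\ge Q/8 .
$$

Now $V=\max_{\pi\in[0,1]^Q}\sum_t\pi_t(1+\hat g_t/\beta)$. By the minimax theorem and (5), the chosen weights satisfy $\sum_t\pi_t(1+g_t/\beta)\ge Q/16$ on $B$. Therefore $\pi\ne0$, and

$$
\bar g:=\frac{\sum_t\pi_tg_t}{\sum_t\pi_t}\ge-\beta\quad\text{on }B .
$$

*Step 4: the radius halves.* The cube $B$ contains all points within $w$ of $u$, and $\bar g(u)\le0$. By convexity, $\bar g\ge-6\beta$ at all points within $6w$ of $u$.

Lemma 6 gives a root $u'$ of $\psi_{j+1}$ with $\|u'-b_{j+1}\|_\infty\le\|u-b_{j+1}\|_\infty\le3w$. Thus $\|u'-u\|_\infty\le6w$ and $\|F(u')\|_1\le5\epsilon$. The root condition at $b_{j+1}$, convexity of $h_{u'}$, and (4) give

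$$
\gamma\|u'-b_{j+1}\|_\infty\le h_{u'}(b_{j+1})\le-\bar g(u')\le6\beta=\gamma w/2 .
$$

This proves the claim for $j+1$.

After $J$ stages, $\psi_J$ has a root $u$ with $\|F(b_J)-F(u)\|_1\le m2^{-J}\rho\le\omega$. Since $\psi_J-\psi$ is $\epsilon$-Lipschitz, $u$ is an $\epsilon$-root of $\psi$. ∎

### B.2 Proofs of Theorems 1 and 2

If $\epsilon_0>\alpha/64$, then $N\le P^C$. The seeds are safe and give $R_N\le N\sqrt m$, so both theorems hold.

Otherwise, Lemma 5 shows that the walk is safe and that the call LEVEL$(0,\rho_0,\epsilon_0)$ satisfies the hypotheses of Lemma 7. Its output has regret at most $\epsilon_0+2\omega\le3\epsilon_0<\alpha$ in every later round of the cell. This proves Theorem 1.

We now bound the regret of a cell before it commits. There are at most $(JQ)^i$ calls at depth $i$. The measurements at depths $i<k$ cost at most

$$
\sum_{i<k}(JQ)^{i+1}\,C\ell\Big(1+\frac{\sigma^2J^2\ell}{\Lambda^{2i}\epsilon_0^2}\Big)\Lambda^{i+1}\epsilon_0
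\le C\ell(JQ)^k+\frac{C\sigma^2m^2\ell^8}{\epsilon_0},
$$

because $\Lambda^{i+1}\epsilon_0\le1$ and $JQ/\Lambda\le1/2$.

Each round of the walk or of a base call costs at most $C\sqrt m$. By (1) and Lemma 4, these rounds cost in total at most

$$
(5^7JQ)^k(P\Lambda)^C=2^{-k}\Lambda^k(P\Lambda)^C\le2^{-k}(P\Lambda)^C/\epsilon_0 .
$$

For large $C_0$, the cell therefore pays at most $C\ell^8\Theta\sigma^2m^2/\epsilon_0$ before committing. Summing over the cells and using $\sigma^2m^2=N\epsilon_0^{p+2}$,

$$
R_N\le3N\epsilon_0+\lceil1/\omega\rceil^p\,C\ell^8\Theta\sigma^2m^2/\epsilon_0\le\ell^C\Theta^{p+1}N\epsilon_0 .
$$

By the definition of $k$, we have $2^{-k}\le2(64\epsilon_0/\alpha)^{1/\log_2\Lambda}\le P^CN^{-c/\log(m\ell)}$. This proves Theorem 2. ∎

*Identification.* For $p=0$, take $a=d_0$, $\rho=1$ and $\psi=0$. Skip step 1 of Algorithm 1 and replace the recursive call by $x_t=u_t=c_t$. Then (4) is just (3). The bound on $V$ becomes polynomial in $m$, $J$ and $1/\epsilon$, which affects only logarithms. Steps 3 and 4 give a dose with deviation $O(\epsilon)$ after $\tilde O(m+m\sigma^2/\epsilon^2)$ rounds, as claimed in §4.

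### B.3 Proof of Theorem 3

The instance consists of nested searches. A rarely informative observation of one block is expensive unless the next block is on target. The next block's target location, however, is drawn afresh whenever the earlier blocks move. Notation in this subsection is independent of §3, except for $P$.

**Parameters.** Let $K=\lfloor m/(\lceil\log_2\log_2m\rceil+2)\rfloor$ and $\kappa=K/2$. Let $H$ be the least integer with $2^{2^{H-1}}\ge\kappa$. Then $(H+1)K\le m$. Put

$$
r=\frac1{2p+1}\Big(\frac{\sigma^2\kappa^2}{H^3N}\Big)^{1/(p+2)},\qquad r_0=r,\qquad r_i=2r\kappa^{i-1}2^{-2^{i-1}}\quad(1\le i\le H).
$$

By the choice of $H$, we have $r=r_1\le\dots\le r_H$ and

$$
r_i^2/r_{\min(i+1,H)}\le2r\kappa^{i-2}\qquad(1\le i\le H). \tag{6}
$$

For $p\ge1$, take the context grid of mesh $1/\lfloor1/(2pr)\rfloor$. For $p=0$, take the single context. The number $S$ of grid points satisfies $S\le r^{-p}\le N$ and

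$$
Nr^2/S\le\sigma^2\kappa^2/H^3. \tag{7}
$$

Contexts cycle through this grid. Finally, set

$$
\varrho=\tfrac12S^{-1/K},\quad M=5m^{2H},\quad\tau=\frac{\varrho}{20m^3M^2},\quad\eta_i=\Big(\frac{\tau}{5mM}\Big)^i,
$$

$$
\mu=\frac1{8K},\quad\Gamma=\frac{m^2}{\tau\eta_H},\quad\chi=\frac{\mu^2}{4\Gamma^2}.
$$

**One search.** For $e\in\mathbb R^K$, let $G(e)$ be the Euclidean projection of $e/\tau$ onto the unit $\ell_1$ ball. The map $G$ is monotone and $1/\tau$-Lipschitz. Explicitly, $G_j(e)=\operatorname{sign}(e_j)(|e_j|-\theta)_+/\tau$, where $\theta\ge0$ is the least value giving $\|G(e)\|_1\le1$. Note that $\theta\ge\|e\|_\infty-\tau$.

Define the margin $\Delta_j(e)=|e_j|-\max_{l\ne j}|e_l|$. Call coordinate $j$ *active* if $\Delta_j>-\tau$, and *dominant* if $\Delta_j\ge\tau$. If $j$ is inactive, replacing $e_j$ by zero leaves $G(e)$ unchanged.

**The response.** We use the Kuhn triangulation of a grid of mesh $\eta$ in dimension $D$. Its piecewise linear hat functions sum to one, at most $D+1$ are positive at any point, and their supports have $\ell_\infty$ diameter $2\eta$. Each partial derivative of an interpolant is a difference of two vertex values divided by $\eta$.

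Split the dose into blocks $d^0,\dots,d^H\in\mathbb R^K$, and rescale them by $d^i=\chi^{i+1}(r/r_i)x^i$. Leftover coordinates have zero deviation and no noise. Write $x^{<i}=(x^0,\dots,x^{i-1})$.

For $i\ge1$, let $\phi_{i,v}$ be the hat functions of mesh $\eta_i$ on $\mathbb R^{iK}$. With independent uniform variables $W_{i,j,v}\in[0,1]$, put

$$
e^i_j(x)=x^i_j-\sum_vW_{i,j,v}\,\phi_{i,v}(x^{<i}),\qquad F^i=r_i\big(G(e^i)+\mu x^i\big).
$$

The map $x^{<i+1}\mapsto e^i$ is $m/\eta_i$-Lipschitz in $\ell_\infty$.

Assign to the grid contexts $z$ points $o_z\in[0,1]^K$ that are $2\varrho$-separated in $\ell_\infty$. At a grid context, put $e^0=x^0-o_z$ and $F^0=r(G(e^0)+\mu x^0)$. Interpolate $F^0$ between grid contexts with hat functions. Let $f=T+F$, with seed $0$ and safe ranges $[T_j-2,T_j+2]$.

**The noise.** Let $q_i=(Hr_i/\sigma)^2$, which is at most 1 by the assumption on $N$. Draw independent uniform variables $\upsilon_n\in[0,1]$. For $1\le i\le H$, round $n$ is an *$i$-reveal* if $\upsilon_n\le q_i$. In the observation, the term $r_iG(e^i)$ is multiplied by $\mathbf 1\{\upsilon_n\le q_i\}/q_i$. All other terms are observed exactly.

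**Checking the assumptions.** The noise is unbiased, and each block has $\mathbb E\|\nu^i\|_1^2\le r_i^2/q_i=\sigma^2/H^2$. Minkowski's inequality gives $\mathbb E\|\nu\|_1^2\le\sigma^2$, which implies (A4). The context mesh is at least $2pr$, which gives (A2).

For monotonicity, take two doses and write $t_i=\|x^i-x'^i\|_2$. Block $i$ contributes to $\langle F-F',d-d'\rangle$ at least

$$
r\chi^{i+1}\Big(\mu t_i^2-\Gamma t_i\big(\textstyle\sum_{l<i}t_l^2\big)^{1/2}\Big)\ge r\chi^{i+1}\Big(\frac\mu2t_i^2-\frac{\Gamma^2}{2\mu}\sum_{l<i}t_l^2\Big).
$$

After summing, the coefficient of $t_i^2$ is at least $r\chi^{i+1}(\mu/2-\Gamma^2\chi/\mu)>0$.

The Lipschitz constant in $d$ is at most $r(m^H/\varrho)^{CH^2}$. Since $1/\varrho\le2r^{-p/K}$, this is at most $\sqrt r\,m^{CH^3}$ for large $m$, and hence at most 1 by the assumption on $N$. So (A1) holds.

Being continuous and strongly monotone on the blocks, $F$ has a zero. There $\mu\|x^i\|_1\le1$ for each $i$, so $\|d\|_2\le8m\chi\le1$. This gives (A3).

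**The cost of an unsolved block.** At a grid context, call block $i$ *solved* if $\|e^i\|_1<\tau$. An unsolved block has $\|G(e^i)\|_1=1$, and we claim that

$$
\|F^i\|_1\ge r_i/2. \tag{8}
$$

If $\|x^i\|_\infty\le4$, then $\mu\|x^i\|_1\le1/2$, which gives (8). Otherwise, every coordinate with $G_j\ne0$ has $|e_j^i|>2$. Then $G_j$ and $x_j^i$ have the same sign, and there is no cancellation.

**Three counting bounds.** Choose $n^*$ uniformly from the rounds in complete context cycles, independently of the run. There are at least $N/2$ such rounds. The context $z^*=z_{n^*}$ is uniform on the grid and independent of the run.

Call $\{x:\|x^0-o_{z^*}\|_\infty<\varrho\}$ the *zone*. *Mark* round $n^*$ and every reveal whose dose lies in the zone. The zones of different contexts are disjoint, so a given dose lies in the zone with probability at most $1/S$. Put $\bar R=Nr/20$.

1. By (8), with probability at most $1/5$ we have $R_N\le\bar R$ while block 0 or block 1 is unsolved at $n^*$.

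2. By (6) and (7), the expected number of marked rounds is at most $1+Nq_H/S\le m^{2H}$. It exceeds $M$ with probability at most $1/5$.

3. For $1\le i\le H$, let $U_i$ count the $i$-reveals $n$ in the zone at which $R_n\le\bar R$ and block $\min(i+1,H)$ is unsolved. The variable $\upsilon_n$ is independent of the instance and of the doses up to round $n$. By (6)–(8),
$$
\mathbb EU_i\le\frac{q_i}{S}\cdot\frac{2\bar R}{r_{\min(i+1,H)}}\le\frac{H^2Nr^2\kappa^{i-2}}{5\sigma^2S}\le\frac{\kappa^i}{5H}.
$$
So, with probability at most $1/5$, some $U_i$ exceeds $\kappa^i$.

**Ties are not found by luck.** Consider a triple $(i,j,v)$ such that the support of $\phi_{i,v}$ lies in the zone. It has a *coincidence* if, in one of the first $M$ marked rounds, all of the following hold:

- $\phi_{i,v}(x^{<i})\ge1/m$;
- $|\Delta_j(e^i)|<\tau$;
- coordinate $j$ of block $i$ was inactive at every earlier $i$-reveal with $\phi_{i,v}>0$.

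We claim that some triple has a coincidence with probability at most $1/5$.

Fix a triple, and condition on all randomness except $W=W_{i,j,v}$, including the learner's and $n^*$. Define a phantom run in which $e_j^i$ is replaced by zero in the observation at every $i$-reveal with $\phi_{i,v}>0$. The phantom run does not depend on $W$. Up to and including the round of a coincidence, it gives the same doses as the true run.

At a fixed phantom dose with $\phi_{i,v}\ge1/m$, the coordinate $e_j^i$ has density at most $m$, while the other coordinates of $e^i$ are fixed. So $|\Delta_j|<\tau$ has probability at most $4m\tau$. The conditional probability of a coincidence is therefore at most $4m\tau M\,\mathbf 1_{E_{i,v}}$. Here $E_{i,v}$ is the event that $\phi_{i,v}>0$ in one of the first $M$ marked rounds of the phantom run.

Every reveal in the support of $\phi_{i,v}$ is marked. The two runs therefore agree up to their first marked visit to this support, so $E_{i,v}$ is the same event for the true run. In the true run, $\sum_v\mathbf 1_{E_{i,v}}\le mM$. Summing over $v$ and over the at most $m$ pairs $(i,j)$ gives $4m^3M^2\tau\le1/5$, as claimed.

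**Conclusion.** With probability at least $1/5$, none of these four bad events occurs. Suppose that none occurs and that $R_N\le\bar R$. We derive a contradiction.

Let block $i$ be solved in a marked round, and fix a coordinate $j$. Then $|\Delta_j(e^i)|<\tau$. Choose $v$ with $\phi_{i,v}\ge1/m$ at this dose. Provided its support lies in the zone, the absence of coincidences gives an earlier $i$-reveal in that support at which $j$ is active. This round is marked, and its $x^{<i}$ is within $2\eta_i$ of the current one.

If $j$ is not dominant there, then again $|\Delta_j|<\tau$, and we repeat the argument. After at most $M$ steps, we reach an $i$-reveal at which $j$ is dominant. Doing this for every $j$ gives $K$ *children* of the original round, each within $2M\eta_i$ of it in $x^{<i}$.

Two children have different dominant coordinates, so their vectors $e^i$ differ by at least $\tau$ in $\ell_\infty$. Their values of $x^{<i+1}$ are therefore at least $\tau\eta_i/m=5M\eta_{i+1}$ apart.

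We now construct sets $\mathcal S_i$ of at least $\kappa^{i-1}$ marked rounds in which block $i$ is solved and whose values of $x^{<i}$ are pairwise at least $5M\eta_i$ apart. Start with $\mathcal S_1=\{n^*\}$. Since block 0 is solved at $n^*$, every dose and support used in the construction has $x^0$ within $\tau+\sum_i2M\eta_i+2\eta_1<\varrho$ of $o_{z^*}$. So the proviso about the zone always holds.

Children of different members of $\mathcal S_i$ are at least $M\eta_i\ge5M\eta_{i+1}$ apart. Thus $\mathcal S_i$ has at least $K\kappa^{i-1}=2\kappa^i$ children, all pairwise separated by $5M\eta_{i+1}$ in $x^{<i+1}$. If $i<H$, at most $U_i\le\kappa^i$ of them have block $i+1$ unsolved. The others form $\mathcal S_{i+1}$.

For $i=H$, we obtain at least $2\kappa^H$ distinct $H$-reveals in the zone. Each has a dominant coordinate, so block $H$ is unsolved in each. This contradicts $U_H\le\kappa^H$.

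Hence $\mathbb P\{R_N>Nr/20\}\ge1/5$ for the random instance, and therefore for some fixed choice of the variables $W_{i,j,v}$. Since $\kappa^2/H^3\ge c\,m^2/(\log\log m)^5$, Theorem 3 follows. ∎
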